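# Neural networks learn all hierarchical polynomials at the information-theoretic limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider targets $f_*(x)=g(p_1(x),\dots,p_r(x))$ under isotropic Gaussian data in $\mathbb R^d$, where the features $p_a$ are unknown polynomials of degree at most $k$. For one linear feature, Lee, Oko, Suzuki and Wu showed that gradient training with reused data learns every polynomial link $g$ from $\tilde O(d)$ samples. Existing guarantees for nonlinear features restrict both the features and the link, and use $\tilde O(d^4)$ samples for two quadratic features.

We prove that a three-layer network, trained on the squared loss with reused data, learns every polynomial of every fixed number of such features from $O(d^k)$ samples. No non-degeneracy condition is needed, and the dependence on $d$ is optimal.

For non-polynomial links on asymptotically Gaussian features, the same network succeeds with $O(d^k)$ samples whenever the generative leap is at most two. For every smooth link on harmonic, asymptotically Gaussian features, we determine the sample exponent through a polynomial-time algorithm and a matching statistical query lower bound. For one feature of degree $k\ge2$ and generative exponent $\ell_*$, this exponent is $k-1+\lceil \ell_*/2\rceil$. Gaussian equivalence would predict $k(\ell_*\vee2)/2$.

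## 1 Introduction

A standard explanation for the benefit of depth is that early layers extract a few nonlinear features and later layers combine them. The basic model of this situation is

$$y=f_*(x)+\varsigma,\qquad f_*(x)=g\big(p_1(x),\dots,p_r(x)\big),\qquad x\sim\mathcal N(0,I_d),\tag{1.1}$$

where $\varsigma$ is label noise and $p=(p_1,\dots,p_r)$ consists of unknown polynomials of degree at most $k$. When $g$ is a polynomial of degree $q$, we call $f_*$ a *hierarchical polynomial*. It has $\Theta(d^k)$ parameters, but its degree can be $kq$, so kernel methods typically need $d^{kq}$ samples [GMMM21].

Linear features ($k=1$) are well understood. A tailored algorithm learns polynomial links from $\tilde O(d)$ samples [CM20]. Lee, Oko, Suzuki and Wu [LOSW24] showed that for $r=1$ a neural network does the same, because two gradient steps on one example transform its label. They list hierarchical targets as an open direction. For general links, the sample complexity is governed by the generative exponent [DPLB24] and the generative leap [DLB25].

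Much less is known for $k\ge2$. Guarantees for neural networks [NDL23, WNL23, FWNL24] assume that the features are nearly Gaussian and that particular Hermite coefficients of $g$ do not vanish. We ask:

> *Can gradient training learn every hierarchical polynomial from as many samples as it has parameters? For other links, what replaces the generative exponent?*

### 1.1 Our Contributions

**Theorem (informal).** *Fix $k$ and $r$.*

1. *A three-layer network trained with reused data learns every hierarchical polynomial of fixed degree, to any fixed accuracy, from $O(d^k)$ samples in time $O(d^{2k}\log d)$.*
2. *If the features are asymptotically Gaussian, the same holds for every link of generative leap at most two.*
3. *If the features are also harmonic of degree $k$, every smooth link is learnable in polynomial time from $d^{e_*+\epsilon}$ samples, for an explicit exponent $e_*(g,k)$. A statistical query (SQ) lower bound matches this exponent, and $e_*=k$ exactly when the generative leap is at most two.*

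We make three remarks.

- In the first statement the features may be correlated, algebraically dependent, of different degrees, or far from Gaussian. To our knowledge, no polynomial-time algorithm was known to reach this sample size, even for $k=r=2$.
- The last two statements give a dichotomy. If a link is not covered by the second statement, no efficient SQ learner succeeds at the scale $n\asymp d^k$ either.
- One might treat (1.1) as a Gaussian multi-index model in dimension $D=d^k$, which suggests $D^{\ell_*/2}$ samples for leap $\ell_*\ge2$. This can be wrong by a polynomial factor. For one cubic feature and $\ell_*=6$, it predicts $d^9$, while the answer is $d^5$.

| Work | Features | Link | Samples |
|---|---|---|---|
| [LOSW24] | one, linear | any polynomial | $\tilde O(d)$ |
| [WNL23] | one, from a subclass of degree $k$ | polynomial with a linear Hermite component | $\tilde O(d^k)$ |
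| [FWNL24] | several, quadratic with flat spectrum | polynomial with non-degenerate mean Hessian | $\tilde O(d^4)$ |
| **Theorem 1** | **several, arbitrary of degree $\le k$** | **any polynomial** | $O(d^k)$ |

We optimize only the dependence on $d$. Our constants come from a compactness argument and are not explicit, whereas the works in the table give explicit rates in the accuracy.

## 2 Problem Setting and Prior Works

**Notations.** We write $\|\cdot\|_s$ for the $L^s$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The space $P_j$ of polynomials of degree at most $j$ on $\mathbb R^d$ has dimension $D_j\asymp d^j$.

A *Wiener polynomial* is a square-integrable function of a possibly infinite Gaussian family whose Hermite expansion has bounded degree. If $v$ has degree at most $j$, hypercontractivity gives $\|v\|_s\le(s-1)^{j/2}\|v\|_2$ for $s\ge2$. A dimension-free bound of the same kind holds on the sphere. In particular,

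$$|\mathbb E[Xv^2]|\le 3^k\|X\|_2\qquad\text{when }\deg v\le k,\ \|v\|_2=1.\tag{2.1}$$

Throughout, $k$ and $r$ are fixed, and $\|p_a\|_2\le K_0$ for a fixed $K_0\ge2$. The noise is independent of $x$ and has a fixed centered sub-Gaussian law, possibly zero.

### 2.1 Complexity of Learning Hierarchical Models

- **Linear features.** Data reuse was introduced as a way around the information exponent in [DTA+24] and developed in [LOSW24, ADK+24]. Layer-wise gradient descent from small initialization acts as a power method and learns generic multi-index polynomials from $d^{1+o(1)}$ samples [ZWFL25]. Full-batch descent attains $O(d)$ for a truncated quadratic link [KJW+26].
- **Nonlinear features.** Beyond the works in the table, [DPZK25] studies structured targets with growing intermediate dimension. The spectral method of [TDPK26] treats a growing number of random features, with a recovery step that remains conjectural.
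- **Threshold links.** Intersections of $r$ quadratic threshold functions are learnable with complexity $d^{O(r)}$, and SQ learners need $d^{\Omega(r)}$ [DKM+26]. That work also compares regular quadratics with linear Gaussian features. Since intersections of halfspaces have leap at most two, its lower bound shows that our second statement needs an assumption on the features.

### 2.2 Challenges with Nonlinear Features

The method of [CM20] repeatedly finds a linear function $v$ whose second moment changes when one conditions on the label, given the features $u$ found so far. It is natural to run the same test over $v\in P_k$. Two things go wrong.

**The signal need not have low rank.** If $y$ depends on $x_1$, then all the products $x_1x_j$ may pass the test. We cannot keep every direction that does.

**The test can stall.** Let $y=\mathrm{Re}(x_1+ix_2)^5$, and suppose we have found $u=x_1^2+x_2^2$. For quadratic $v$, the function $v^2$ has angular frequency at most four in the $(x_1,x_2)$ plane. Hence $\mathbb E[v^2\mid y,u]=\mathbb E[v^2\mid u]$, although $y$ is not a function of $u$.

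We address both problems by keeping one direction per test and running tests at every degree $j\le k$. The lower-degree tests then also extract the hidden factors of the features already learned.

## 3 Learning Polynomial $f_*$ from $O(d^k)$ Samples

**Assumption 1.** The link $g$ is a polynomial of degree at most $q$ with coefficients bounded by $K_0$.

### 3.1 Training Algorithm

The first layer is frozen. For each $j\le k$ it outputs an orthonormal basis $\phi_j(x)\in\mathbb R^{D_j}$ of $P_j$. For example, take $D_j$ neurons $(\langle v,x\rangle+b)^j$ with Gaussian weights, followed by a data-independent whitening map.

The middle layer has $N$ trainable rows $w_t$, which compute $u_t(x)=\langle w_t,\phi_{j_t}(x)\rangle$. These feed groups of sine neurons, which we call *heads*. A head of size $J$ is a function

$$F(u,s)=a_0+\sum_{i=1}^J a_i\sin\Big(b_i+c_{i0}s+\sum_{t=1}^Jc_{it}u_t\Big).$$

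With $u_{<t}=(u_1,\dots,u_{t-1},0,0,\dots)$, the network is

$$f(x)=\sum_{t=1}^NF_t\big(u_{<t}(x),u_t(x)\big).$$

**Algorithm 1.** The inputs are $N$, a large constant $\Lambda$, and a threshold $B\in[\Lambda,d]$. Put $n_0=\lceil\Lambda B^4d^k\rceil$ and $T=\lceil\Lambda^2\log d\rceil$.

*Initialization.* Independently for each $t$, draw $j_t$ uniformly from $\{1,\dots,k\}$. Draw $F_t$ with $\mathrm{Geometric}(1/2)$ size and standard Gaussian parameters.

*Phase I.* For $t=1,\dots,N$, write $\phi=\phi_{j_t}$ and $D=D_{j_t}$, and do the following.

1. Draw $n_0$ new examples. Let $I$ index those with $|y_i|\le B$ and $|\phi(x_i)|^2\le2D$.
2. Let $\mathsf S_i^\pm$ denote one gradient step of size $1/D$ on the squared loss
$$w\mapsto\tfrac12\big(y_i-F_t(u_{<t}(x_i),\pm\langle w,\phi(x_i)\rangle)\big)^2.$$
3. Draw $w$ uniformly from the sphere of radius $d^{-\Lambda^3}$. Repeat $T$ times:
$$w\leftarrow w+\frac{D}{2\Lambda n_0}\sum_{i\in I}\sum_{\pm}\big(\mathsf S_i^\pm(\mathsf S_i^\pm(w))-w\big).$$
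4. Set $w_t=w/|w|$.

*Phase II.* Fit all output weights $a$ by ridge regression on $n_0$ new examples, with penalty $|a|^2/\Lambda$. Call the resulting network $\hat f$.

Step 3 is a full-batch form of the update in [LOSW24]: take two steps on one example, then keep a small part of the displacement. Using both signs cancels the drift at $w=0$. Training the rows in sequence resembles cascade-correlation [FL90].

### 3.2 Convergence and Sample Complexity

**Theorem 1.** *For all $\varepsilon,\delta>0$ there are $N,\Lambda,d_0$, depending only on $k,q,r,K_0,\varepsilon,\delta$ and the noise law, with the following property. For every $d\ge d_0$, every $B\in[\Lambda,d]$, and every target (1.1) satisfying Assumption 1, Algorithm 1 achieves $\|\hat f-f_*\|_2\le\varepsilon$ with probability at least $1-\delta$.*

With $B=\Lambda$, the algorithm uses $O(d^k)$ samples and $O(d^{2k}\log d)$ operations, given the first-layer outputs.

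The filter in Step 1 serves only to remove logarithms. If $B=\log^Cd$ for a large $C$, then with probability $1-o(1)$ it discards nothing, by hypercontractivity and (A.2) below. So the unfiltered algorithm succeeds with $\tilde O(d^k)$ samples.

**Optimality.** Let $f_*$ be a uniformly random unit vector of $P_k$. Given $n$ examples, its component orthogonal to $\phi_k(x_1),\dots,\phi_k(x_n)$ has a symmetric law. Every estimator therefore has mean squared error at least $1-n/D_k$.

## 4 Proof Sketch

This section states the five steps. Their proofs are in Appendices A–C.

### 4.1 Batch Reuse Implements Every Transformation

Fix a head $F$ and an example. Put $s=\langle w,\phi\rangle$, $\rho=|\phi|^2/D$ and $\gamma(s)=(y-F(u,s))\,\partial_sF(u,s)$. Then

$$D\big(\mathsf S^\pm\mathsf S^\pm w-w\big)=\pm\Gamma(\pm s)\,\phi,\qquad\Gamma(s)=\gamma(s)+\gamma\big(s+\rho\gamma(s)\big).$$

For small $w$, Step 3 is thus a power method on a weighted covariance matrix, with weight

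$$\mathcal T_F(y,u;\rho)=\Gamma'(0)=\gamma'(0)+\gamma'\big(\rho\gamma(0)\big)\big(1+\rho\gamma'(0)\big).$$

Write $\mathcal T_F(y,u)$ for its value at $\rho=1$, and put $\mathcal T_t=\mathcal T_{F_t}(y,u_{<t})$.

**Lemma 1.** *Let $(y,u)$ have any law on $\mathbb R\times\mathbb R^{\mathbb N}$ with $\mathbb Ey^4<\infty$. Then $\mathcal T_F(y,u)$ is $L^2$-continuous in the parameters of $F$, and the set of all $\mathcal T_F(y,u)$ is dense in $L^2(\sigma(y,u))$.*

**Lemma 2.** *Fix $\eta>0$ and a bound on the size and parameters of $F_t$. If $\Lambda$ is large enough, then conditionally on the heads and the earlier rounds, with probability at least $1-\eta$,*

$$\mathbb E[\mathcal T_tu_t^2]>\sup_{v\in P_{j_t},\ \|v\|_2=1}\mathbb E[\mathcal T_tv^2]-\eta.\tag{4.1}$$

*The required $\Lambda$ depends on the target only through bounds on the moments of $y$.*

### 4.2 A Gaussian Limit for Arbitrary Polynomials

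A polynomial of bounded degree can be approximated by a polynomial in nearly Gaussian ones. This is the regularity lemma of De and Servedio [DS14]; see also [HMP24]. We need a version that represents all polynomials at once. We obtain it with an ultraproduct, as is done in commutative algebra in [ESS19].

**Lemma 3.** *Fix $K$, dimensions $d_i$, and a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. There are independent Gaussian Hilbert spaces $\mathcal Q_1,\dots,\mathcal Q_K$ with the following property. Give weight $s$ to $\mathcal Q_s$, and let $\mathcal P_j$ be the $L^2$-closure of the polynomials of weighted degree at most $j$. Then there is a linear map $(v^{(i)})\mapsto v$, defined on $L^2$-bounded sequences $v^{(i)}\in P_K(\mathbb R^{d_i})$, such that:*

1. *for each $j\le K$, it maps the sequences in $P_j$ onto $\mathcal P_j$;*
2. *any finitely many sequences converge jointly in law to their images along $\mathcal U$.*

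### 4.3 Polynomials Cannot Hide from Second Moments

The next lemma is an infinite-dimensional, conditional version of the tail arguments in [CM20, LOSW24].

**Lemma 4.**

*(a) A Wiener polynomial $h$ of exact degree $e\ge1$ satisfies $\|h\|_{2b}\ge c\,b^{e/2}$ for some $c>0$ and all large $b$. In particular, if its law is Gaussian, then $e=1$.*

*(b) Let $S\subset V$ be Gaussian Hilbert spaces and let $h$ be a Wiener polynomial in $V$. Let $\zeta$ be independent of $V$, with all moments finite. If $\mathbb E[\xi^2\mid h+\zeta,S]=1$ for every unit $\xi\in V\ominus S$, then $h$ is $\sigma(S)$-measurable.*

### 4.4 The Learned Features Determine the Target

Let $\mathcal C_d$ be the set of targets in dimension $d$ that satisfy Assumption 1.

**Proposition 5.** *For all $\varepsilon,\delta>0$ there is $N$ such that the following holds with probability at least $1-\delta$ over the heads and degrees. If $d\ge N$, $f_*\in\mathcal C_d$, and unit-norm $u_t\in P_{j_t}$ satisfy (4.1) with $\eta=1/N$ for all $t\le N$, then*

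$$\min_{t\le N}\|f_*-F_t(u_{<t},u_t)\|_2\le\varepsilon.$$

In the limit of infinitely many rows, Lemma 1 and (4.1) imply that every second-moment test has stalled. Applying Lemma 4 to the learned features, one degree at a time, shows that they generate the same $\sigma$-algebra as a linear Gaussian space. This excludes the obstruction of Section 2.2. A final application of Lemma 4, to the label, shows that $f_*$ is a function of the learned features.

## 5 Beyond Polynomial Link Functions

**Assumption 2.** The link $g$ is fixed, Borel, almost everywhere continuous, of polynomial growth, and not almost everywhere constant. As $d\to\infty$, $p(x)$ converges in law to $\mathcal N(0,I_r)$.

Let $Z\sim\mathcal N(0,I_r)$ and $Y=g(Z)+\varsigma$. For a subspace $R\subset\mathbb R^r$, write $Z=(Z_R,Z_\perp)$. Call $R$ *incomplete* if $g(Z)$ is not almost surely a function of $Z_R$.

Let $\varphi$ be the standard Gaussian density on $R^\perp$, and put

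$$H_{l,m}=(-1)^l\,\nabla^l\Delta^m\varphi/\varphi\qquad(l\ge1,\ m\ge0).$$

This is the Hermite tensor of order $l+2m$ with $m$ pairs of indices contracted. Call $(l,m)$ *visible from $R$* if $\mathbb E[H_{l,m}(Z_\perp)\mid Y,Z_R]\ne0$. With both maxima taken over incomplete $R$, define

$$\ell_*=\max_R\min\{l:(l,0)\text{ visible from }R\},$$

$$e_*=\max_R\min\Big\{\frac k2(l\vee2)+m:(l,m)\text{ visible from }R\Big\}.$$

The number $\ell_*$ is the generative leap of [DLB25], which is finite. They define it along a particular flag $0=R_0\subset R_1\subset\cdots$. To see that no other $R$ gives a larger value, take $i$ with $R_i\subset R$ and $R_{i+1}\not\subset R$, and expand the Hermite tensor that reveals $R_{i+1}$ along $R$ and $R^\perp$.

The exponent $e_*$ is new. In it, a free pair of indices costs a factor $d^k$, but a contracted pair costs only $d$. The definitions give:

- If $\ell_*\le2$ then $e_*=k$. Otherwise $e_*\ge k+\frac12$.
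- If $k=1$ then $e_*=(\ell_*\vee2)/2$, as in [DLB25].
- If $r=1$ and $k\ge2$ then $e_*=k-1+\lceil\ell_*/2\rceil$.

### 5.1 Links Learned by the Network

**Theorem 2.** *Consider a sequence of targets satisfying Assumption 2 with $\ell_*\le2$. Then the conclusion of Theorem 1 holds, with constants that may depend on the sequence.*

This covers continuous piecewise linear links such as ReLU networks, whose leap is at most two [DLB25].

### 5.2 The Sharp Sample Exponent

A *harmonic form* is a homogeneous polynomial with zero Laplacian. For $k=2$, these are the forms $x^\top Ax$ with $\operatorname{tr}A=0$. An SQ learner chooses functions $\Phi$ with $|\Phi|\le1$ and receives $\mathbb E\Phi(x,y)$ up to an adversarial error $\tau$.

**Theorem 3.** *Let $g$ be as in Assumption 2, and let $\epsilon>0$.*

*(a) Suppose that $g$ is smooth with derivatives of polynomial growth. There is a polynomial-time algorithm, depending on $g$ and the noise law, with the following property. For all harmonic forms $p_a$ of degree $k$ satisfying Assumption 2, it uses $O(d^{e_*+\epsilon})$ samples and achieves $\|\hat f-f_*\|_2\to0$ in probability.*

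*(b) Let $p_1,\dots,p_r$ be independent isotropic Gaussian harmonic forms of degree $k$, with $\mathbb E\|p_a\|_2^2=1$. They satisfy Assumption 2 in probability. There is $c>0$ such that every SQ learner making $\mathrm{poly}(d)$ queries of tolerance $\tau\ge d^{-e_*/2+\epsilon}$ has $\|\hat f-f_*\|_2\ge c$ with probability $1-o(1)$.*

Under the customary correspondence $\tau\approx n^{-1/2}$, the two bounds match. The proof is in Appendix D.

Gaussian equivalence fails because $|x|$ has relative fluctuations of order $d^{-1/2}$, whereas the norm of a Gaussian vector in dimension $d^k$ has relative fluctuations of order $d^{-k/2}$. These fluctuations rescale all features together and can be observed. The learner can therefore differentiate the link with respect to scale, at a cost of a factor $d$ per derivative. The role of the norm for linear features is studied in [JKMS25, LM26].

## 6 Conclusion and Future Directions

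For a hierarchical polynomial, the dependence of the sample complexity on $d$ is set by the degree of the features, and gradient training attains it. For smooth links on harmonic, asymptotically Gaussian features, the generative exponent is replaced by $e_*$.

Several questions remain open. An effective version of Proposition 5 would be needed to let $r$ grow with $d$. Algorithm 1 uses a frozen whitened first layer, a small initialization and a row-by-row schedule, and we do not know whether simultaneous training succeeds. Finally, the algorithm in Theorem 3(a) is spectral, and we do not know whether a network attains $e_*$ when $\ell_*\ge3$.

## References

- [ADK+24] Arnaboldi, Dandi, Krzakala, Pesce, Stephan. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. 2024.
- [CM20] Chen, Meka. Learning polynomials in few relevant dimensions. COLT 2020.
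- [DKM+26] Diakonikolas, Kane, Ma, Ren, Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.
- [DLB25] Damian, Lee, Bruna. The generative leap. arXiv:2506.05500.
- [DPLB24] Damian, Pillaud-Vivien, Lee, Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [DPZK25] Dandi, Pesce, Zdeborová, Krzakala. The computational advantage of depth. arXiv:2502.13961.
- [DS14] De, Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
- [DTA+24] Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. ICML 2024.
- [ESS19] Erman, Sam, Snowden. Big polynomial rings and Stillman's conjecture. Invent. Math., 2019.
- [FL90] Fahlman, Lebiere. The cascade-correlation learning architecture. Advances in NIPS 2, 1990.
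- [FWNL24] Fu, Wang, Nichani, Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201.
- [GMMM21] Ghorbani, Mei, Misiakiewicz, Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- [HMP24] Herry, Malicet, Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
- [JKMS25] Joshi, Koubbi, Misiakiewicz, Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- [KJW+26] Kovačević, Ji, Wu, Soltanolkotabi, Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- [LM26] Latourelle-Vigeant, Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- [LOSW24] Lee, Oko, Suzuki, Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
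- [NDL23] Nichani, Damian, Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. arXiv:2305.06986.
- [NP12] Nourdin, Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
- [TDPK26] Tabanelli, Dandi, Pesce, Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
- [Tik18] Tikhomirov. Sample covariance matrices of heavy-tailed distributions. IMRN, 2018.
- [Tro16] Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- [WNL23] Wang, Nichani, Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774.
- [ZWFL25] Zhang, Wang, Fu, Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

## Appendix A. Gradient Descent with Reused Batch

Heads have bounded derivatives of every order, so $\gamma$ and its derivatives are $O(1+|y|)$. Hence, for $0\le\rho\le2$,

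$$|\mathcal T_F|\le C_F(1+|y|)^2,\qquad|\partial_\rho\mathcal T_F|+\sup_s|\Gamma''(s)|\le C_F(1+|y|)^3.\tag{A.1}$$

Here $C_F$ depends only on a bound on the size and parameters of $F$.

### A.1 Proof of Lemma 1

Continuity follows from (A.1) and dominated convergence.

For density, choose $c$ with $\mathbb P(y=c)=0$ and put $\bar y=y-c$. For a function $H(u,s)$ of finitely many variables, write $H_s=\partial_sH$ and define

$$\tilde{\mathcal T}_H=\bar yH_s(u,0)+\bar yH_s\big(u,\bar yH(u,0)\big)\big(1+\bar yH_s(u,0)\big).$$

If $G$ is a head, so is $F=c+\kappa^2G(u,s/\kappa)$. For this $F$,

$$\gamma(0)/\kappa=\bar yG_s(u,0)+O(\kappa^2),\qquad\gamma'(s)=\bar yG_{ss}(u,s/\kappa)+O(\kappa^2).$$

So $\mathcal T_F\to\tilde{\mathcal T}_{G_s}$ in $L^2$ as $\kappa\to0$.

Dominated convergence also gives $\tilde{\mathcal T}_{H^n}\to\tilde{\mathcal T}_H$ whenever $(H^n,H^n_s)\to(H,H_s)$ locally uniformly and the $H^n_s$ are uniformly bounded. Applying this three times, we find that the closure of $\{\mathcal T_F\}$ contains $\tilde{\mathcal T}_H$ for:

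1. every trigonometric polynomial $H$, since perturbing its zero $s$-frequencies puts it in the form $G_s$;
2. every smooth periodic $H$, by Fourier series;
3. every smooth $H$ with $H$ and $H_s$ bounded, by cutting off at a large scale and periodizing.

Now let $\mathcal T^*(y,u_1,\dots,u_J)$ be smooth with compact support in $\{y\neq c\}$. Such functions are dense. Take

$$H(u,s)=1+\int_0^s\mathcal T^*(c+s',u)\,\frac{ds'}{s'}.$$

Then $H$ is of the third type, $H(u,0)=1$ and $H_s(u,0)=0$. Hence $\tilde{\mathcal T}_H=\bar yH_s(u,\bar y)=\mathcal T^*$. ∎

### A.2 Proof of Lemma 2

We use the following case of the main theorem of [Tik18]. Let $X\in\mathbb R^D$ be centered and isotropic, with $|X|^2\le C_0D$ and $\mathbb E\langle X,\theta\rangle^8\le C_0$ for all unit $\theta$. For $n\ge2D$, the sample covariance of $n$ copies is within $C(C_0)\sqrt{D/n}$ of the identity in operator norm, with probability at least $1-1/D$.

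Below, $o(1)$ refers to $\Lambda\to\infty$. Recall that $\Lambda\le B\le d$.

**The matrix.** In the Hermite basis, $\rho$ is the average of the squares of the $D$ basis functions. Two of these squares are independent unless they share a variable, which happens for an $O(1/d)$ fraction of pairs. So $\operatorname{Var}\rho=O(1/d)$, and hypercontractivity gives

$$\|\rho-1\|_s\le C_sd^{-1/2}\quad\text{for every }s.\tag{A.2}$$

Let $\iota$ be the indicator that an example passes the filter, and let $\mathcal T'=\iota\,\mathcal T_{F_t}(y,u_{<t};\rho)$. Define

$$M=\mathbb E[\mathcal T_t\phi\phi^\top],\qquad\hat M=\frac1{n_0}\sum_i\mathcal T'_i\,\phi(x_i)\phi(x_i)^\top.$$

By (A.1) and (A.2), $\mathbb P(\iota=0)=o(1)$ and $\|\mathcal T'-\mathcal T_t\|_2=o(1)$. By (2.1), $\|M\|=O(1)$ and $\|\mathbb E\hat M-M\|=o(1)$.

Choose $K=O(B^2)$ with $|\mathcal T'|\le K$. Let $X_\pm$ be $\sqrt{\iota(2\pm\mathcal T'/K)}\,\phi$ times an independent random sign. By (2.1), its covariance lies between $I/2$ and $3I$. After whitening, it satisfies the hypotheses of the cited theorem.

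The matrix $\hat M$ is $K/2$ times the difference of the sample covariances of $X_+$ and $X_-$. So, with probability $1-o(1)$,

$$\|\hat M-M\|\le CB^2\sqrt{D/n_0}+o(1)=o(1).$$

**The dynamics.** Put $A=I+\hat M/\Lambda$ and $r_0=d^{-\Lambda^3}$. The spectrum of $A$ lies in $[\frac12,\frac32]$. By Taylor's theorem and (A.1), the iterates satisfy

$$|w^{i+1}-Aw^i|\le CB^3D^{3/2}|w^i|^2\le d^{2k+4}|w^i|^2.$$

Since $d^{2k+4}8^Tr_0=o(1)$, induction gives $|w^i|\le2^ir_0$ for $i\le T$. Summing the errors and using $|A^Tw^0|\ge2^{-T}r_0$, we get

$$|w^T-A^Tw^0|\le d^{2k+4}4^Tr_0^2=o(1)\,|A^Tw^0|,$$

where $A^T$ denotes the $T$-th power.

With probability $1-o(1)$, the component of $w^0$ along a top eigenvector of $\hat M$ has size at least $r_0/D$. Relative to that component, those with eigenvalue below $\lambda_{\max}(\hat M)-\eta/4$ shrink by a factor at most

$$(1-\eta/(6\Lambda))^T\le d^{-\Lambda\eta/6}=o(1/D).$$

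Thus $w_t^\top Mw_t\ge\lambda_{\max}(M)-\eta/4-o(1)$, which gives (4.1). ∎

## Appendix B. Gaussian Polynomials

### B.1 Proof of Lemma 3

Write $I_j(A)$ for the element of the $j$-th Wiener chaos with symmetric coefficient tensor $A$. Let $A_{(s)}$ be the $d^s\times d^{j-s}$ flattening of $A$.

We use the theorems of Nualart–Peccati and Peccati–Tudor [NP12, Theorems 5.2.7 and 6.2.3]. They state that finitely many sequences $I_j(A^{(i)})$ of fixed orders converge jointly to a Gaussian vector if their covariances converge and each satisfies $|A_{(s)}^{(i)\top}A^{(i)}_{(s)}|\to0$ for $0<s<j$. This also holds along $\mathcal U$, because finitely many $\mathcal U$-limits of numbers and of tight laws are attained along a common subsequence.

Let $\mathcal V_j$ be the Hilbert space of bounded sequences in $P_j$, with inner product $\lim_{\mathcal U}\mathbb E[v^{(i)}v'^{(i)}]$, modulo null vectors. By hypercontractivity, multiplication $\mathcal V_s\times\mathcal V_{j-s}\to\mathcal V_j$ is well defined and continuous.

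Let $\mathcal E_j\subset\mathcal V_j$ be the orthogonal complement of $\mathcal V_{j-1}$ and of all such products with $0<s<j$. By induction on $j$, polynomials of weighted degree at most $j$ in elements of $\mathcal E_1,\dots,\mathcal E_j$ are dense in $\mathcal V_j$.

An element of $\mathcal E_j$ is orthogonal to $\mathcal V_{j-1}$, so it has a representative $I_j(A^{(i)})$. Let $U,V$ be top unit singular vectors of $A_{(s)}$, which can be taken to be symmetric tensors. Orthogonality to products gives

$$j!\,\|A_{(s)}\|=\mathbb E[I_j(A)I_s(U)I_{j-s}(V)]\to0.$$

Hence $|A_{(s)}^\top A_{(s)}|\le\|A_{(s)}\|\,|A|\to0$. It follows that any finitely many elements of $\bigoplus_j\mathcal E_j$ have a jointly Gaussian limit.

Take an isonormal Gaussian process on $\bigoplus_j\mathcal E_j$, and let $\mathcal Q_j$ be the image of $\mathcal E_j$. Send each polynomial in elements of the $\mathcal E_j$ to the same polynomial in their images.

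This map preserves limiting joint laws, by the continuous mapping theorem. It preserves inner products, by uniform integrability. It is therefore well defined and extends to an isometry of $\mathcal V_j$ onto $\mathcal P_j$. Convergence of joint laws passes to the closure by testing against bounded Lipschitz functions. ∎

All moments are bounded along the sequences. So expectations converge for every function of polynomial growth that is almost surely continuous under the limit law.

### B.2 Proof of Lemma 4

**(a)** The variable $h$ depends on countably many independent standard Gaussians $\xi_1,\xi_2,\dots$. Put $h_M=\mathbb E[h\mid\xi_1,\dots,\xi_M]$. For some $M$, this is an ordinary polynomial of exact degree $e$.

Then $|h_M(\xi)|\ge c'|\xi|^e$ on an open cone, outside a ball. The part of this cone with $|\xi|\ge\sqrt b$ has probability at least $c''e^{-b}$. Therefore $\|h\|_{2b}\ge\|h_M\|_{2b}\ge cb^{e/2}$.

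**(b)** The hypothesis gives $\mathbb E[(\xi^2-1)(h+\zeta)^b\mid S]=0$ for all integers $b\ge0$. By the binomial theorem and induction on $b$, the same holds with $h$ in place of $h+\zeta$.

Choose countably many orthonormal coordinates in $S$ and in $V\ominus S$ on which $h$ depends. Call the latter $\xi_1,\xi_2,\dots$, and condition on the former. Almost surely, $h$ becomes a Wiener polynomial in the $\xi_a$ that satisfies

$$\mathbb E[\xi_a^2h^{2b}]=\mathbb E[h^{2b}]\quad\text{for all }a,b.\tag{B.1}$$

It suffices to show that such an $h$ is constant. Suppose that it has degree $e\ge1$, and take $c$ from part (a). Choose $M\ge1$ with $\|h-h_M\|_2\le2^{-e/2}c/4$. Hypercontractivity gives $\|h-h_M\|_{2b}\le cb^{e/2}/4$.

On the event $E=\{\sum_{a\le M}\xi_a^2\le3M\}$, the polynomial $h_M$ is bounded. So $\|h\mathbf 1_E\|_{2b}\le\frac12\|h\|_{2b}$ for large $b$, and

$$\sum_{a\le M}\mathbb E[\xi_a^2h^{2b}]\ge3M(1-4^{-b})\,\mathbb E[h^{2b}].$$

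This contradicts (B.1). ∎

## Appendix C. Feature Recovery and Output Layer Training

### C.1 Proof of Proposition 5

We prove the proposition both under Assumption 1 and in the setting of Theorem 2. In the latter case, $\mathcal C_d$ consists of the single given target.

Draw an infinite sequence $(F_t,j_t)$. Almost surely it is *rich*: for every $j\le k$ and every nonempty open set of heads of a given size, infinitely many $t$ have $j_t=j$ and $F_t$ in that set.

The events that the proposition's conclusion fails for $N$ decrease with $N$. They are measurable, because they are open in the head parameters. So it suffices to show that a rich sequence cannot fail for every $N$.

**Step 1: passing to the limit.** Suppose that there is a counterexample for each $N$. Apply Lemma 3 with $K=k$ to this sequence of counterexamples. We obtain $p_a\in\mathcal P_k$, and unit vectors $u_t\in\mathcal P_{j_t}$ for all $t\ge1$. Under Assumption 1, let $g$ be the coefficientwise limit of the links.

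Put $f_*=g(p)$ and $y=f_*+\varsigma$, with independent noise. Expectations converge, and every element of $\mathcal P_j$ comes from a sequence in $P_j$. So for all $t$,

$$\mathbb E[\mathcal T_tv^2]\le\mathbb E[\mathcal T_tu_t^2]\quad\text{for every unit }v\in\mathcal P_{j_t},\tag{C.1}$$

$$\|f_*-F_t(u_{<t},u_t)\|_2\ge\varepsilon.\tag{C.2}$$

Let $\mathcal F_j=\sigma(u_t:j_t\le j)$ and $\mathcal G=\sigma(y,u_1,u_2,\dots)$, completed by null sets.

**Step 2: all tests have stalled.** We claim that

$$\mathbb E[v^2\mid\mathcal G]=\mathbb E[v^2\mid\mathcal F_j]\qquad\text{for all }v\in\mathcal P_j,\ 1\le j\le k.\tag{C.3}$$

Let $v$ be a unit vector, and let $X$ be the left side minus the right side. By Lemma 1 and richness, $\mathcal T_t\to X$ in $L^2$ along a sequence of indices $t$ with $j_t=j$.

For these $t$ we have $\mathbb E[Xu_t^2]=0$, because $u_t$ is $\mathcal F_j$-measurable. Hence (C.1) and (2.1) give

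$$\|X\|_2^2=\mathbb E[Xv^2]\le2\cdot3^k\|\mathcal T_t-X\|_2\to0.$$

**Step 3: the features generate a linear Gaussian space.** Write $\mathcal Q_{\le j}=\mathcal Q_1\oplus\dots\oplus\mathcal Q_j$. We show by induction that $\mathcal F_j=\sigma(S_j)$ for a closed subspace $S_j\subset\mathcal Q_{\le j}$, starting from $S_0=\{0\}$.

Let $j_t=j$. By the definition of $\mathcal P_j$, we can write $u_t=h_t+\zeta_t$, where $h_t$ is a Wiener polynomial in $\mathcal Q_{\le j-1}$ and $\zeta_t\in\mathcal Q_j$. If $j=1$, then $h_t$ is constant.

If $j\ge2$, let $\xi\in\mathcal Q_{\le j-1}\ominus S_{j-1}$ be a unit vector. It lies in $\mathcal P_{j-1}$, so (C.3) gives $\mathbb E[\xi^2\mid\mathcal G]=\mathbb E[\xi^2\mid S_{j-1}]=1$. By the tower property, $\mathbb E[\xi^2\mid u_t,S_{j-1}]=1$. Lemma 4(b) then shows that $h_t$ is $\sigma(S_{j-1})$-measurable.

So, in the presence of $S_{j-1}$, the variables $u_t$ and $\zeta_t$ determine each other. Take $S_j$ to be the closed span of $S_{j-1}$ and all these $\zeta_t$.

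**Step 4: $f_*$ is $\mathcal F_k$-measurable.** Put $S=S_k$ and $\mathcal Q=\mathcal Q_{\le k}$. Polarizing (C.3) and using $1\in\mathcal P_k$ gives

$$\mathbb E[\xi\mid\mathcal G]=0,\qquad\mathbb E[\xi v\mid\mathcal G]=\mathbb E[\xi v]\qquad(\xi\in\mathcal Q\ominus S,\ v\in\mathcal Q).\tag{C.4}$$

Under Assumption 1, $f_*$ is a Wiener polynomial in $\mathcal Q$. Lemma 4(b) with $\zeta=\varsigma$ proves the claim.

In the setting of Theorem 2, $p\sim\mathcal N(0,I_r)$, so each $p_a$ lies in $\mathcal Q$ by Lemma 4(a). Identify their span with $\mathbb R^r$ and put $R=\mathbb R^r\cap S$. Any bounded function $X$ of $(y,p_R)$ is $\mathcal G$-measurable. Set

$$\mu=\mathbb E[Xp_\perp],\qquad M=\mathbb E[X(p_\perp p_\perp^\top-I)].$$

Every $\xi\in\mathcal Q\ominus S$ is orthogonal to $R$, and its component orthogonal to $\mathbb R^r$ is independent of $(y,p)$. So for $v\in R^\perp\subset\mathbb R^r$, (C.4) gives

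$$\langle\mu,\xi\rangle=\mathbb E[X\xi]=0,\qquad\langle Mv,\xi\rangle=\mathbb E\big[X(\xi v-\mathbb E[\xi v])\big]=0.$$

Thus $\mu$ and $Mv$ lie in $S\cap\mathbb R^r=R$. They also lie in $R^\perp$, so they vanish. Hence neither $(1,0)$ nor $(2,0)$ is visible from $R$. Since $\ell_*\le2$, the subspace $R$ is not incomplete, and $f_*$ is a function of $p_R$.

**Step 5: contradiction.** Trigonometric polynomials in finitely many $u_t$ are dense in $L^2(\mathcal F_k)$. So some head $F$ that ignores $s$ has $\|f_*-F(u)\|_2<\varepsilon/2$.

By richness, there are arbitrarily large $t$ for which the parameters of $F_t$ are arbitrarily close to those of $F$. All features have unit norm and the sine is Lipschitz, so this contradicts (C.2). ∎

### C.2 Proof of Theorems 1 and 2

Take $N$ from Proposition 5, with accuracy $\varepsilon/2$ and failure probability $\delta/4$. Choose a bound on the sizes and parameters of $F_1,\dots,F_N$ that holds with probability $1-\delta/4$. Take $\Lambda$ large enough for Lemma 2 with $\eta=\min(1,\delta/4)/N$.

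With probability at least $1-3\delta/4$, some head then approximates $f_*$ to accuracy $\varepsilon/2$. Keep its output weights and set the others to zero. This gives a vector $a^*$ whose norm is bounded independently of $\Lambda$ and $d$. Increase $\Lambda$ so that $|a^*|^2/\Lambda\le\varepsilon^2/4$. The population ridge solution then has squared error at most $\varepsilon^2/2$.

Phase II uses a bounded number of regressors, each with values in $[-1,1]$. By Chebyshev's inequality, their empirical second moments and their correlations with $y$ converge as $d\to\infty$, uniformly over the target and the outcome of Phase I. The penalty is fixed and positive, so the empirical ridge solution approaches the population one.

For $d\ge d_0$, the error is therefore at most $\varepsilon$, outside a further event of probability $\delta/4$. ∎

## Appendix D. Proof of Theorem 3

Put $\omega=x/|x|$ and $\lambda=|x|^k/(\mathbb E|x|^{2k})^{1/2}$. These are independent, and $\nu=\sqrt d(\lambda-1)$ converges to $\mathcal N(0,k^2/2)$ with all moments.

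Let $\psi(\omega)\in\mathbb R^D$ be an orthonormal basis of the spherical harmonics of degree $k$. Then $D\asymp d^k$ and $|\psi|^2=D$. The harmonic forms of degree $k$ are the functions $\lambda\langle\theta,\psi\rangle$, and they are orthogonal to $P_{k-1}$.

Both bounds use one identity. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$ on $R^\perp$, so that $\partial_t\varphi_t=\frac12\Delta\varphi_t$. For bounded measurable $h$ and deterministic $\lambda$ near $1$, a change of variables and Taylor's theorem give, for every $m\ge0$,

$$\begin{aligned}\mathbb E[h(\lambda Z_\perp)H_{l,0}(Z_\perp)]&=(-\lambda)^l\int h\,\nabla^l\varphi_{\lambda^2}\\&=\lambda^l\sum_{i<m}\frac{(\lambda^2-1)^i}{2^i\,i!}\,\mathbb E[h(Z_\perp)H_{l,i}(Z_\perp)]+O\big(\|h\|_\infty|\lambda-1|^m\big).\end{aligned}\tag{D.1}$$

If $(l,i)$ is not visible from $R$, then for almost every $z_R$, simultaneously for all bounded measurable $\mathcal T$,

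$$\mathbb E\big[\mathcal T\big(g(z_R,Z_\perp)+\varsigma\big)H_{l,i}(Z_\perp)\big]=0.\tag{D.2}$$

### D.1 Upper Bound

Write $p=\lambda\tilde p$ and $\tilde p=\Theta\psi$, where $\Theta\in\mathbb R^{r\times D}$. Then $\Theta\Theta^\top\to I_r$.

Suppose that $R$ is incomplete and that we have a matrix $\hat\Theta_R$ with range in $R$ and $\|\hat\Theta_R-\Pi_R\Theta\|\to0$. Initially $R=\{0\}$. We enlarge $R$ using two new batches of size $n=\lceil d^{e_*+\epsilon}\rceil$. The estimator combines a radial weight with the tensor unfolding used in [DLB25].

**Step 1: differentiating in the scale.** Among the pairs visible from $R$ that minimize $\frac k2(l\vee2)+m$, choose one with the smallest $l$. Then no other pair $(l',m')$ with $1\le l'\le l$ and $m'\le m$ is visible.

By Fourier uniqueness, some $\mathcal T(y,z_R)=\cos(\alpha y+\langle\beta,z_R\rangle+b)$ satisfies $\mathbb E[\mathcal T(Y,Z_R)H_{l,m}(Z_\perp)]\ne0$. Define

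$$h(z)=\mathbb E_\varsigma\mathcal T(g(z)+\varsigma,z_R),\qquad\dot h(z)=\partial_\lambda^mh(\lambda z)\big|_{\lambda=1},$$

$$\bar h(z_R)=\mathbb E\,\dot h(z_R,Z_\perp),\qquad h^+=\dot h-\bar h.$$

Apply (D.1), with $m+1$ terms, to $h(\lambda z_R,\cdot)$. For $1\le l'\le l$, the terms with $i<m$ vanish by (D.2); by continuity this holds for every $z_R$. Comparing the coefficients of $(\lambda-1)^m$ gives

$$\mathbb E[\dot h(z_R,Z_\perp)H_{l',0}(Z_\perp)]=\mathbb E[h(z_R,Z_\perp)H_{l',m}(Z_\perp)].$$

The right side vanishes for $l'<l$ and has nonzero mean for $l'=l$. So every Hermite term of $h^+$ has degree at least $l$ in $z_\perp$. Its component $h_l$ of total degree $l$ is nonzero and depends only on $z_\perp$.

Put $\Sigma=\mathbb E[\nabla h_l(Z)\nabla h_l(Z)^\top]$. This matrix is nonzero, and its range lies in $R^\perp$.

**Step 2: the weight.** Let $W$ be the polynomial of degree $m$ in $\nu$ with $\mathbb E[W\nu^i]=0$ for $i<m$ and $\mathbb E[W\nu^m]=m!$. Its coefficients are bounded, since the moments of $\nu$ converge to those of a nondegenerate Gaussian.

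With $u=\hat\Theta_R\psi$, define the observable weight

$$a=d^{m/2}\,W\,\mathcal T(y,\lambda u)-\bar h(u).$$

Expand $\mathbb E_\varsigma\mathcal T(g(\lambda\tilde p)+\varsigma,\lambda u)$ around $\lambda=1$ to order $m$. Using $u-\tilde p_R\to0$, we get, for every $s$,

$$\|a\|_s=O(d^{m/2}),\qquad\big\|\mathbb E[a\mid\omega]-h^+(\tilde p)\big\|_s\to0.\tag{D.3}$$

**Step 3: the population matrix.** Let $\chi(\omega)\in\mathbb R^{D'}$ be an orthonormal basis of the polynomials of degree at most $k(l-1)$ on the sphere, so that $D'\asymp D^{l-1}$. Put $L=\mathbb E[a\chi\psi^\top]$. We claim that

$$\|L^\top L-\Theta^\top\Sigma\Theta\|\to0.\tag{D.4}$$

Let $\theta$ be a unit vector and $v=\langle\theta,\psi\rangle$. Then $|L\theta|$ is the norm of the projection of $\mathbb E[a\mid\omega]\,v$ onto the span of $\chi$. The function $\langle\Theta\theta,\nabla h_l(\tilde p)\rangle$ lies in this span, and its squared norm is $\theta^\top\Theta^\top\Sigma\Theta\theta+o(1)$. By (D.3), it suffices to show that

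$$\mathbb E\Big[\big(h^+(\tilde p)v-\langle\Theta\theta,\nabla h_l(\tilde p)\rangle\big)\langle\theta',\chi\rangle\Big]\to0\tag{D.5}$$

uniformly over unit $\theta,\theta'$.

Suppose this fails along a sequence. Replace each spherical harmonic component by its homogeneous extension of the same norm, which changes it by $o(1)$ in every $L^s$. Then apply Lemma 3 with $K=kl$.

The limits $p_a$ are Gaussian and orthogonal to $\mathcal P_{k-1}$, so they lie in $\mathcal Q_k$ by Lemma 4(a). Include them in an orthonormal basis adapted to the spaces $\mathcal Q_j$. The Hermite monomials of weighted degree at most $j$ then form an orthogonal basis of $\mathcal P_j$.

The limit of $v$ lies in $\mathcal P_k\ominus\mathcal P_{k-1}$. So it equals $\langle\vartheta,p\rangle+v'$, where $\vartheta=\lim\Theta\theta$ and $v'$ does not involve $p$. Now:

- Every Hermite term of $h^+(p)v'$ has degree at least $l$ in $p$.
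- The same holds for $h^+(p)\langle\vartheta,p\rangle-\langle\vartheta,\nabla h_l(p)\rangle$. Indeed, $z_a=(z_a-\partial_a)+\partial_a$, where the first operator raises the Hermite degree by one and the second lowers it by one.

All these terms have weighted degree at least $kl$, so they are orthogonal to $\mathcal P_{k(l-1)}$. This contradiction proves (D.5), and hence (D.4).

**Step 4: estimation.** We use the matrix Rosenthal inequality [Tro16, Theorem 1]. For independent centered matrices $X_i$ of dimensions $\mathrm{poly}(d)$, it gives

$$\mathbb E\Big\|\sum X_i\Big\|\le C\log d\,\Big(\Big\|\sum\mathbb EX_iX_i^\top\Big\|+\Big\|\sum\mathbb EX_i^\top X_i\Big\|+\mathbb E\max_i\|X_i\|^2\Big)^{1/2}.$$

For a fixed matrix $G$, let $X=aG\chi\psi^\top$. Hölder's inequality and hypercontractivity give

$$\|\mathbb EXX^\top\|\le Cd^mD\|G\|^2,\qquad\|\mathbb EX^\top X\|\le Cd^m|G|^2,\qquad(\mathbb E\|X\|^s)^{1/s}\le C_sd^{m/2}\sqrt D\,|G|.$$

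Since $D\le n\le\mathrm{poly}(d)$, the empirical version $\hat L$ of $L$ satisfies

$$\mathbb E\|G(\hat L-L)\|\le d^{m/2+o(1)}\,n^{-1/2}\big(\sqrt D\,\|G\|+|G|\big).$$

Compute $\hat L_1$ and $\hat L_2$ on the two batches. Apply this bound to $\hat L_1$ with $G=I$ and with $G=L^\top$. Apply it to $\hat L_2$ with $G=\hat L_1^\top$, conditionally on the first batch. The last two choices have rank at most $D$, so $|G|\le\sqrt D\|G\|$. We obtain

$$\mathbb E\|\hat L_1^\top\hat L_2-L^\top L\|\le d^{o(1)}\bigg(\sqrt{\frac{d^mD}n}+\frac{d^m\sqrt{D(D+D')}}n\bigg).$$

This tends to zero, because $\sqrt{D(D+D')}\asymp d^{k(l\vee2)/2}$ and $\frac k2(l\vee2)+m\le e_*$.

**Step 5: iteration.** Symmetrize $\hat L_1^\top\hat L_2$ and take its top $\operatorname{rank}\Sigma$ eigenvectors. By (D.4) and the Davis–Kahan theorem, they determine $\Pi_{\operatorname{range}\Sigma}\Theta$ up to an $o(1)$ error and an unknown orthogonal matrix of size at most $r$. Branch over a $(1/\log d)$-net of such matrices, and replace $R$ by $R\oplus\operatorname{range}\Sigma$.

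After at most $r$ rounds, $g(z)=g(\Pi_Rz)$. We then have $\operatorname{polylog}d$ candidates $g(\lambda\hat\Theta_R\psi)$, all with bounded moments. One of them has $L^2$ error $o(1)$ in probability. By Chebyshev's inequality and a union bound, so does the candidate with the smallest squared loss on one more batch. ∎

### D.2 Lower Bound

Put $\hat\psi=\psi/\sqrt D$. The random features are $p=\lambda A\hat\psi$, where $A\in\mathbb R^{r\times D}$ has independent standard Gaussian entries. For independent inputs $x,x'$, put $\kappa=\langle\hat\psi(\omega),\hat\psi(\omega')\rangle$. Then $|\kappa|\le1$, and hypercontractivity gives $\|\kappa\|_s\le C_sD^{-1/2}$.

Under the joint law of $(A,x,x')$, the pair $(p(x),p(x'))$ therefore converges to two independent standard Gaussian vectors. Computing the mean and variance over $A$ gives

$$\mathbb E_x\,G(p(x))\to\mathbb E\,G(Z)\quad\text{in probability}\tag{D.6}$$

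for every almost everywhere continuous $G$ of polynomial growth. This verifies Assumption 2 in probability.

Choose $R$ attaining the maximum in the definition of $e_*$. Split $A=(A_R,A_\perp)$ and condition on $A_R$.

**One query.** For a query $\Phi$, define

$$h_x(z)=\mathbb E_\varsigma\Phi\big(x,g(p_R(x),z)+\varsigma\big),\qquad z\in R^\perp.$$

The exact answer is $Q=\mathbb E_x\,h_x(\lambda A_\perp\hat\psi)$. Let

$$c_l(x)=\mathbb E_{Z_\perp}[h_x(\lambda Z_\perp)H_{l,0}(Z_\perp)]/\sqrt{l!}.$$

Parseval's identity gives $\sum_l|c_l(x)|^2\le1$. By Mehler's formula, the component $Q_l$ of $Q$ in the $l$-th chaos of $A_\perp$ satisfies

$$\mathbb E\,Q_l^2=\mathbb E_{x,x'}\big[\langle c_l(x),c_l(x')\rangle\,\kappa^l\big].$$

Put $m_l=\max\{0,\lceil e_*-\frac k2(l\vee2)\rceil\}$. No pair $(l,i)$ with $i<m_l$ is visible from $R$. For fixed $x$, the vector $p_R(x)$ has a density as a function of $A_R$. So by Fubini's theorem, (D.2) holds at $z_R=p_R(x)$ for almost all $A_R$ and $x$.

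Then (D.1) gives $|c_l(x)|\le C_l|\lambda-1|^{m_l}$ for $\lambda$ near $1$. Away from $1$, the same bound follows from $|c_l|\le1$. Hence $\mathbb E|c_l|^2\le C_ld^{-m_l}$.

For $l=1$, Bessel's inequality gives $\mathbb EQ_1^2\le\mathbb E|c_1|^2/D$. For $l\ge2$, Cauchy–Schwarz gives $\mathbb EQ_l^2\le\mathbb E|c_l|^2\,\|\kappa\|_{2l}^l$. Thus, for every $l\ge1$ and every $J$,

$$\mathbb EQ_l^2\le C_l\,d^{-e_*},\qquad\sum_{l>J}\mathbb EQ_l^2\le\mathbb E|\kappa|^J\le C_JD^{-J/2}.$$

Apply hypercontractivity and Markov's inequality to $Q_1+\dots+Q_J$, and Chebyshev's inequality to the remainder. With $Q_0=\mathbb E_{A_\perp}Q$, we get

$$\mathbb P(|Q-Q_0|>\tau)\le C_{J,s}\big(d^{-\epsilon s}+d^{e_*}D^{-J/2}\big).$$

Since $J$ and $s$ are arbitrary, this is smaller than any inverse polynomial, uniformly in $\Phi$.

**Adaptive queries.** Fix the learner's randomness. Let the oracle answer $Q_0$ whenever this is a valid answer, and $Q$ otherwise. The transcript in which every answer is $Q_0$ does not depend on $A_\perp$, and neither does its output $\hat f_0$. By a union bound over its queries, it is the actual transcript with probability $1-o(1)$.

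Let $f_*'$ be the target obtained by resampling $A_\perp$. Apply (D.6) to the features built from $A_R$ and both copies of $A_\perp$. This gives $\|f_*-f_*'\|_2^2\to2V$ in probability, where $V=\mathbb E\operatorname{Var}(g(Z)\mid Z_R)>0$.

By conditional independence, Jensen's inequality and the triangle inequality,

$$\mathbb P\big(\|\hat f_0-f_*\|_2\le\tfrac12\sqrt V\big)^2\le\mathbb P\big(\|f_*-f_*'\|_2^2\le V\big)\to0.$$

This proves part (b) with $c=\frac12\sqrt V$. ∎
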